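# MNL-Bandit with Knapsacks: minimax regret for a catalog of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who holds finite inventories of $N$ products and offers assortments to $T$ customers whose choices follow an unknown multinomial logit (MNL) model. The known regret bound is $\tilde O(N+\sqrt{NT})$ against a fluid relaxation, which is vacuous once products outnumber customers. We allow any in-stock assortment and measure regret against the optimal dynamic policy itself. For all $N\ge\log^{10}T$, we show that the minimax regret is $\Theta(\sqrt{nT}/\log n)$, where $n=\min\{N,T\}$. The upper bound holds for every inventory vector and is attained in polynomial time. In particular, regret $O(T/\log T)$ is achievable however many products there are, even with one unit of each, and this rate is the best possible. The logarithm is the one that governs the prediction of unseen species.

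## 1. Introduction

Guarantees for learning under inventory constraints are usually stated for a small catalog that is stocked in depth. Resale platforms and other long-tail retailers face the opposite situation. They may list more products than they have customers, with a single unit of each. The attractiveness of a product then cannot be estimated, because its first sale is also its last. We ask whether such a seller can still learn to earn nearly the optimal revenue, and at what rate.

We study this question in the MNL-bandit problem with knapsacks (Cheung and Simchi-Levi 2017; Aznag, Goyal and Perivier 2021). Product $i\in[N]$ has a known price $r_i\in[0,1]$, a known inventory $B_i$, and an unknown utility $v_i\ge0$. Each of $T$ customers is shown a set $S$ of in-stock products. The customer buys $i\in S$ with probability
$$\frac{v_i}{1+\sum_{j\in S}v_j},$$
and otherwise buys nothing.

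Aznag et al. obtain regret $\tilde O(N+\sqrt{NT})$. They compare with a fluid linear program because no efficient way to compute the optimal dynamic policy is known. With unlimited inventory and unconstrained assortments, the minimax regret is $\Theta(\sqrt T)$, independently of $N$ (Chen, Wang and Zhou 2018). These results leave the price of finite inventory undetermined. For a large catalog, they place the regret anywhere between $\sqrt T$ and $T$.

### 1.1. Our contributions

Let $n=\min\{N,T\}$. Our main result is that, for $N\ge\log^{10}T$, the minimax regret against the optimal dynamic policy is
$$\Theta\left(\frac{\sqrt{nT}}{\log n}\right),\tag{1}$$
with universal constants (Theorems 1 and 2).

| Catalog size | Prior upper bound | Prior lower bound | This paper |
|---|---|---|---|
| $\log^{10}T\le N\le T$ | $\tilde O(\sqrt{NT})$ | $\Omega(\sqrt T)$ | $\Theta(\sqrt{NT}/\log N)$ |
| $N\ge T$ | $O(T)$ (trivial) | $\Omega(\sqrt T)$ | $\Theta(T/\log T)$ |

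*Table 1. Regret against the optimal dynamic policy with unconstrained assortments.*

Thus learning is possible uniformly over all catalogs and inventories. On the other hand, inventory alone forces a polynomial dependence on $N$, and the bound of Aznag et al. is tight up to logarithms even against this weaker benchmark.

The rate (1) cannot be proved through the fluid relaxation, which can overstate the optimal revenue by $\Omega(\sqrt{nT})$ (Proposition 1). We replace it with a one-dimensional concave program whose error is $O(\sqrt{T\log T})$ for every $N$. For known utilities, this program also yields an efficiently computable static policy within $O(\sqrt{T\log T})$ of the optimal dynamic policy (Lemma 2).

Our algorithm, MNLwK-EXT, extrapolates the aggregate sales of the products above a price cutoff. After a fraction $u$ of the season, the error is of order $\sqrt{nT}\,\phi(u\log n)$, where
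$$\phi(x)=\min\{x^{-1/2},x^{-3/2}\}.$$
Since $\phi$ is integrable, integrating this error over $u$ gives (1).

Two obstacles stand between this calculation and a regret bound. First, a cheap and popular product sells out almost as soon as it is offered, so a brief mistake can be as costly as a permanent one. The policy must therefore err on the side of offering too little. Second, such a policy gets little data on the products it withholds. We show that a forecast of those products with *constant relative* accuracy suffices, and that it can be obtained at negligible cost.

The result has three limits. It does not cover cardinality constraints. For $N<\log^{10}T$, it determines the regret only up to a polylogarithmic factor. Finally, the constants are large.

### 1.2. Related work

**Dynamic assortment optimization.** We borrow from Agrawal et al. (2019) the idea of dividing time into epochs that end with a no-purchase. With inventories, fluid-benchmark guarantees are given by Cheung and Simchi-Levi (2017), Miao, Wang and Zhang (2021), Sankararaman and Slivkins (2021), and Aznag et al. (2021), which is our starting point. These works also allow constraints on the assortment. Under a cardinality constraint, Chen and Wang (2018) prove a lower bound of order $\min\{\sqrt{NT},T\}$ even without inventories, so (1) cannot extend to that setting.

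**Revenue management with known demand.** Revenue-ordered assortments go back to Talluri and van Ryzin (2004). Our benchmark is a Poisson refinement of the sales-based program of Gallego, Ratliff and Shebalov (2015). MNL demand under stock-outs is studied by Aouad and Segev (2023) and by Sun, Udwani and Shen (2024), who use threshold inventories in a fluid model. Chen et al. (2024) obtain logarithmic regret by re-solving, and Li, Wang and Zhang (2026) obtain constant regret against the optimal dynamic policy. Both assume known utilities, and their constants depend on the model.

**Predicting the unseen.** Following Good and Toulmin (1956), Orlitsky, Suresh and Wu (2016) and Valiant and Valiant (2016) showed that the number of distinct species can be extrapolated by a logarithmic factor and no further. See also Polyanskiy and Wu (2019) and Hao and Li (2020). With unit inventories, forecasting sales is a censored version of this problem.

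We use several ideas from this literature. Approximating a functional by one with an unbiased estimator, and proving lower bounds with two indistinguishable priors, follows Lepski, Nemirovski and Spokoiny (1999). Switching estimators on a split sample follows Jiao et al. (2015) and Wu and Yang (2016). Our lower bound also uses a rare marginal type, as in the multisecretary bound of Arlotto and Gurvich (2019).

## 2. Dynamic assortment policy

### 2.1. Preliminaries

**Objective.** Let $\mathrm{OPT}$ be the largest expected revenue of a non-anticipative policy that knows $v$. The regret of a policy is $\mathrm{OPT}$ minus its expected revenue. Without loss of generality, $B_i\in\{0,\dots,T\}$. Where stated, we make the same assumption as Aznag et al.

**Assumption 1.** $v_i\le1$ for all $i$.

Throughout, $C$ and $O(\cdot)$ denote universal constants, and $o(1)$ is uniform over instances as $T\to\infty$. In the proofs, $T$ exceeds a universal constant. We write $x\wedge y=\min\{x,y\}$ and $x_{[k]}=x_1+\dots+x_k$, and we set $\zeta=\sqrt{T\log T}$.

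**Poisson clocks.** Let $Y_0,Y_1,\dots,Y_N$ be independent Poisson processes with rates $1,v_1,\dots,v_N$. While $S$ is offered, let the current customer choose the next clock in $S\cup\{0\}$ that rings. This reproduces the MNL model. The seller does not observe clock time. The seller does count *epochs*, each of which ends with a ring of $Y_0$.

A product with $b$ units that is displayed for time $s$ sells $m_b(v_is)$ units on average, where
$$m_b(\lambda)=\mathbb E[b\wedge\mathrm{Poi}(\lambda)].$$
This function is concave and nondecreasing, and $0\le m_b-m_{b-1}\le1$. For $b\ge1$,
$$\Big(1-\frac1{2\sqrt b}\Big)(b\wedge\lambda)\le m_b(\lambda)\le b\wedge\lambda.\tag{2}$$
Indeed, the ratio $m_b(\lambda)/(b\wedge\lambda)$ is smallest at $\lambda=b$, where $b-m_b(b)=\frac12\mathbb E|\mathrm{Poi}(b)-b|\le\sqrt b/2$.

**Cutoffs.** We group the products into $K\le2T$ classes, each with a single price, in the order $p_1\ge\dots\ge p_K$. This is always possible after rounding prices down to multiples of $1/T$, at a total cost of at most 1. Put $p_{K+1}=0$ and $d_k=p_k-p_{k+1}$.

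A *cutoff* $z\in\{0,\dots,KT\}$ gives class $k$ the booking limit
$$\beta_k(z)=T\wedge(z-(k-1)T)^+.$$
To *run* $z$ is to keep each class open until its sales in that run reach its limit, and to offer all in-stock products of open classes. The *marginal class* is $k_0=\max\{1,\lceil z/T\rceil\}$. Earlier classes are effectively unlimited, and later ones are closed.

**Benchmark.** A *state* consists of the remaining inventories $b_i$ and the number $c$ of remaining customers. Given a state, define for $s\ge0$
$$
\begin{aligned}
M_k(s)&=\sum_{i\in\text{class }k}m_{b_i}(v_is), &A_z(s)&=\sum_k\beta_k(z)\wedge M_k(s),\\
R_z(s)&=\sum_kd_kA_{z\wedge kT}(s),\qquad&\Phi_z(s)&=\sum_kd_k\min\{A_{z\wedge kT}(s),\,c-s\}.
\end{aligned}\tag{3}
$$
Thus $A_z(s)$ and $R_z(s)$ approximate the sales and revenue of cutoff $z$ by time $s$. Let $s_z$ solve $s_z+A_z(s_z)=c$, and put
$$F(z)=R_z(s_z),\qquad\Phi=\Phi_{KT},\qquad U=\max_s\Phi(s).$$
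A season of duration $s$ loses about $s$ customers to the no-purchase option. The value $\Phi(s)$ assigns the other $c-s$ customers to the most expensive sales available in that time.

**Lemma 1.** *The following hold in every state.*

1. *Each $\Phi_z$ is concave, and $\Phi_z\le\Phi_{z+1}\le\Phi_z+1$. The functions $\Phi(s)+s$ and $A_j(s)-A_{j\wedge z}(s)$ are nondecreasing in $s$.*
2. *$\Phi_z=R_z$ on $[0,s_z]$ and $\Phi_z=\Phi$ on $[s_z,\infty)$. If $s\le s_z$, then $F(z)\ge\min\{\Phi(s),\max\Phi_z\}$.*
3. *If $|s+A_z(s)-c|\le x$, then $|s-s_z|\le x$ and $|R_z(s)-F(z)|\le x$.*

**Lemma 2.** *From any state, every policy earns at most $U+O(\zeta)$ in expectation. Running $z$ to the end earns at least $F(z)-O(\zeta)$. Moreover, $\max_zF(z)\ge U-1$.*

Both lemmas are proved in Appendix B.

### 2.2. Our algorithm: MNLwK-EXT

Assume $N\ge\log^{10}T$. We use a target regret $\delta$ and a negligible scale $\xi$:
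$$\delta=\frac{\sqrt{nT}}{\log n},\qquad\xi=\frac{\sqrt{nT}}{\log^3T}.$$
Note that $n^{0.01}\zeta\le\xi$ and $\xi\log T=o(\delta)$.

The algorithm has $L\le\log_2T$ phases. Phase $\ell$ has relative length $u_\ell=2^{\ell-1}\xi/T$, and $L$ is the last index with $u_L\le(\log n)^{-1/3}$. The confidence width of phase $\ell$ is
$$w_\ell=C_1\Big(\sqrt{nT}\,\phi(u_\ell\log n)+\frac{\xi}{u_\ell}+3000\,\delta\Big),\tag{4}$$
where $C_1\ge1$ is a universal constant fixed in Proposition 2. We also set $\eta=1/200$.

**Probes.** In each phase, a few *probes* are displayed while in stock, whether or not their class is open.

*Narrow catalog ($N\le T^{0.99}$).* Each product is its own class. Every product is displayed until its $Q$-th sale of the phase, where $Q=\lceil\log^2T\rceil$.

*Wide catalog ($N>T^{0.99}$).* Prices are rounded down to multiples of $T^{-0.01}$, which costs at most $T^{0.99}\le\xi$. Products of equal price form a class. Call a product *deep* if $b_i\ge T^{0.1}$ at the start of the phase, and *shallow* otherwise. With $q=T^{-0.03}$, each class runs two probes:

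- Every deep product is displayed until it has sold $\lceil qb_i\rceil$ units in the phase.
- Every shallow product is sampled independently with probability $q$, and the sample is displayed throughout the phase.

Each of these two probes is aborted once it has counted at least $3qT$ sales. The first counts at most $\lceil qb_i\rceil$ sales of product $i$.

In both regimes, probes cause at most $\xi$ sales per phase in closed classes.

**Forecasts.** The algorithm keeps a cutoff $z$ and an integer time scale $h$. After each phase it computes optimistic forecasts $\hat A_j(t)$ of the functions $A_j$ in the new state, as constructed in Appendix D.

> **Algorithm 1: MNLwK-EXT.**
>
> Set $z=0$ and $h=T$. For $\ell=1,\dots,L$:
>
> 1. Run $z$, with probes, for $\lceil u_\ell h\rceil$ epochs. If the number $c$ of remaining customers is below $\delta$, stop selling.
> 2. For each integer $t\in[\max\{\eta h,\delta\},\min\{4h,2c\}]$, compute $\hat\Phi(t)=\sum_kd_k\min\{\hat A_{kT}(t),c-t\}$.
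> 3. Replace $h$ by the largest such $t$ with $\hat\Phi(t)\ge\max\hat\Phi-15w_\ell$.
> 4. Replace $z$ by the largest $j$ with $\hat A_j(h)\le c-h-w_\ell$, or by $0$ if there is none.
>
> Then run $z$, without probes, to the end of the season.

Step 3 selects the longest season that might be optimal. Step 4 opens only as much inventory as fits into that season.

**Theorem 1.** *Let $T\ge3$ and $N\ge\log^{10}T$. Under Assumption 1, for all prices and inventories, MNLwK-EXT has regret at most $C\sqrt{nT}/\log n$. If $N>T^{0.99}$, Assumption 1 is not needed.*

### 2.3. On the cost of finite inventory

**Theorem 2.** *For all sufficiently large $T$ and all $N\ge\log^{10}T$, there are prices in $\{1/4,1\}$ and inventories such that every policy has regret $\Omega(\sqrt{nT}/\log n)$ for some $v\in[0,1]^N$.*

In the hard instance, the seller must decide whether to offer a cheap product. The answer depends on whether the expensive inventory will run out, and this cannot be learned during the first $\Omega(1/\log n)$ fraction of the season.

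Any catalog can be padded with products that have no stock. The two theorems therefore give the following.

**Corollary 1.** *Over all catalog sizes, inventories, prices in $[0,1]$ and utilities $v\ge0$, the minimax regret is $\Theta(T/\log T)$.*

For $N<\log^{10}T$, padding gives regret $O(\sqrt T\log^5T)$ under Assumption 1. The next statement shows that the change of benchmark is necessary.

**Proposition 1.** *In the range of Theorem 2, there are instances whose fluid relaxation exceeds $\mathrm{OPT}$ by $\Omega(\sqrt{nT})$.*

For $N\ge T$, even the optimal informed policy can thus have linear regret against the fluid relaxation. Theorem 2 and Proposition 1 are proved in Appendix E.

### 2.4. Time complexity of Algorithm 1

The algorithm replans $O(\log T)$ times, and each replanning scans $O(KT^2)$ forecasts. The estimators are finite sums and fixed-dimensional integrals of explicit smooth functions. Riemann sums of polynomial size evaluate them to accuracy $T^{-2}$. This suffices because the estimators vanish on products without a sale. The total running time is polynomial in $N$ and $T$.

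## 3. Regret analysis

The proof of Theorem 1 has three steps. We first bound the forecast error. We then show that a phase loses revenue only in proportion to its length. Finally, we show that replanning restores the conditions needed for the next phase.

In Sections 3.1 and 3.2, we fix a phase, drop the index $\ell$, and condition on the past. We assume that
$$\delta\le h\le2s_z.\tag{5}$$
The phase lasts $a=\lceil uh\rceil$ epochs, which take clock time $\tau$. Class $k$ is open until time $\tau_k\le\tau$ and sells $y_k$ units while open. Primes denote quantities in the state after the phase. The cutoff $z'=z-y_{k_0}$ continues the current run.

### 3.1. High probability confidence bounds for future sales

Our basic tool predicts the sales of a product over a period $\rho$ times longer than the one observed. It uses no information from after a stock-out.

**Lemma 3 (Extrapolation).** *Let $b\ge1$ be an integer, let $D\ge1$ and $\rho\ge32$, and put $b_0=\lceil100D\rceil$. There is a statistic $\hat m$ of a Poisson process $Y$ such that, for every rate $\mu\ge0$ and with $m=m_b(\rho\mu)$,*
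$$|\mathbb E\hat m-m|\le C\phi(D/\rho)\min\{m,\sqrt m\}.$$
*It has the following form.*

1. *If $b\ge b_0$, then $\hat m=f(b\wedge Y(1))$, where $f(0)=0$ and $f$ is $Ce^D\rho$-Lipschitz.*
2. *If $b<b_0$, then $\hat m=\sum_j\alpha_j\mathbb 1\{Y(\theta_j)\ge1\}$, where $\theta_j\in[7/8,1]$ and $\sum_j|\alpha_j|\le e^{C_0D}$ for a universal $C_0\ge1$.*

We take $D=\log n/(100C_0)$. The noise of each estimate is then inflated by a small power of $n$, which summation over the catalog absorbs.

**Proposition 2.** *Assume (5), and let $C_1$ be a large enough universal constant. With probability $1-O(T^{-2})$, there is $\kappa\in[1/2,2]$ with $4h|\kappa-1|\le w$ such that, for all cutoffs $j$ and integers $t\in[\eta h,4h]$,*
$$A'_j(\kappa t)\wedge c'\le\hat A_j(t)\le A'_j(\kappa t)+w+\eta\big(A'_j(\kappa t)-A'_{j\wedge z'}(\kappa t)\big).\tag{6}$$

The factor $\kappa$ accounts for the unobserved clock. The last term permits a constant relative error on withheld inventory. The proofs are in Appendices C and D.

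### 3.2. Bounding the inventory consumption

**Lemma 4.** *Assume (5). With probability $1-O(T^{-2})$, the phase ends before the customers run out, $\alpha:=\tau/s_z\le4u$, and the revenue $P$ of the phase satisfies:*

1. *$P+U'\le U+O(\xi)$.*
2. *$P+\Phi'((1-\alpha)s)\ge\alpha F(z)+(1-\alpha)\Phi(s)-O(\xi)$ for every $s\in[0,s_z]$.*
3. *$P+F'(z')\ge F(z)-O(\xi)$, and $s'_{z'}\ge h/4$.*

Part 2 explains why the algorithm is conservative. If a cutoff leads to a season at least as long as the optimal one, running it for a fraction $\alpha$ of that season costs only a fraction $\alpha$ of its suboptimality.

### 3.3. Decomposing the expected reward

The next lemma analyzes Steps 2–4. All its quantities refer to the state after the phase, so we omit primes except on $z'$. Lemmas 4 and 5 are proved in Appendix B.

**Lemma 5.** *Suppose that the conclusion of Proposition 2 holds, and that*
$$h\ge\delta,\qquad c\ge\delta,\qquad s_{z'}\ge h/4,\qquad F(z')\ge U-200w.$$
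*Suppose also that some $s^*\le\min\{2h,c\}$ has $\Phi(s^*)\ge U-w$. Then the new scale $h^+$ and cutoff $z^+$ satisfy*
$$\delta\le h^+\le2s_{z^+},\qquad s^*\le\min\{s_{z^+},2h^+\},\qquad F(z^+)\ge U-32w.$$

**Proof of Theorem 1.** Put $x_\ell=u_\ell\log n$. These numbers double, so $\sum_\ell x_\ell\phi(x_\ell)\le7$. Since $\sum_\ell u_\ell=o(1)$ and $L\xi=o(\delta)$,
$$\sum_{\ell\le L}u_\ell w_\ell\le7C_1\delta+o(\delta).\tag{7}$$
Also $w_1\ge T$ and $w_\ell\le3w_{\ell+1}$. Because $x_L\ge\frac12(\log n)^{2/3}$, we have $w_L=O(\delta)$. Regard the final run as phase $L+1$, with $w_{L+1}=w_L$.

Let $U_0$ be the initial benchmark and $P_\ell$ the revenue earned before phase $\ell$. We show by induction that, outside events of total probability $O(LT^{-2})$, there is at the start of phase $\ell$ a number $s^*\ge0$ with
$$\delta\le h\le2s_z,\qquad s^*\le\min\{s_z,2h\},\qquad F(z)\ge U-100w_\ell,\tag{8}$$
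$$P_\ell+U\le U_0+C\ell\xi,\qquad P_\ell+\Phi(s^*)\ge U_0-400\sum_{j<\ell}u_jw_j-C\ell\xi.\tag{9}$$
For $\ell=1$, we have $h=s_z=T$, and we take $s^*\le T$ to maximize $\Phi$.

Assume (8) and (9) for some $\ell\le L$. By Lemma 4(2), replacing $s^*$ by $(1-\alpha)s^*$ lowers the left side of the second inequality in (9) by at most
$$\alpha(U-F(z))+O(\xi)\le400u_\ell w_\ell+O(\xi).$$
If the new $s^*$ exceeds $c'$, we lower it to $c'$. This loses nothing, since $\Phi'(c')=0\ge\Phi'(s)$ for $s\ge c'$. Together with Lemma 4(1), this proves (9) for $\ell+1$.

If $c'<\delta$, then $\Phi'(s^*)<\delta$. By (7) and (9), the algorithm stops with revenue at least $U_0-O(\delta)$.

Otherwise, subtracting the two inequalities in (9) gives
$$U'-\Phi'(s^*)\le2800C_1\delta+o(\delta)\le w_\ell.$$
Parts 1 and 3 of Lemma 4 give $U'-F'(z')\le101w_\ell$ and $s'_{z'}\ge h/4$. Lemma 5 therefore applies. It yields (8) for $\ell+1$, because $32w_\ell\le100w_{\ell+1}$.

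By Lemma 2 and (8), the final run earns at least $U-O(\delta)$ in expectation. Since $U\ge\Phi(s^*)$, (7) and (9) show that the total expected revenue is at least $U_0-O(\delta)$. The failure events cost $O(1)$. Finally, Lemma 2 and the price rounding give $\mathrm{OPT}\le U_0+O(\xi)$. $\square$

## References

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019). MNL-Bandit: a dynamic learning approach to assortment selection. *Operations Research* 67(5).

Aouad A, Segev D (2023). The stability of MNL-based demand under dynamic customer substitution and its algorithmic implications. *Operations Research* 71(4).

Arlotto A, Gurvich I (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

Aznag A, Goyal V, Perivier N (2021). MNL-Bandit with knapsacks: a near-optimal algorithm. arXiv:2106.01135.

Chen X, Liu M, Wang Y, Zhou Y (2024). A re-solving heuristic for dynamic assortment optimization with knapsack constraints. arXiv:2407.05564.

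Chen X, Wang Y (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters* 46(5).

Chen X, Wang Y, Zhou Y (2018). An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785.

Cheung WC, Simchi-Levi D (2017). Assortment optimization under unknown multinomial logit choice models. arXiv:1704.00108.

Gallego G, Ratliff R, Shebalov S (2015). A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* 63(1).

Good IJ, Toulmin GH (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Hao Y, Li P (2020). Optimal prediction of the number of unseen species with multiplicity. *NeurIPS*.

Jiao J, Venkat K, Han Y, Weissman T (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Information Theory* 61(5).

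Lepski O, Nemirovski A, Spokoiny V (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Li G, Wang Z, Zhang J (2026). Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

Miao S, Wang Y, Zhang J (2021). A general framework for resource constrained revenue management with demand learning and large action space. Working paper.

Orlitsky A, Suresh AT, Wu Y (2016). Optimal prediction of the number of unseen species. *PNAS* 113(47).

Polyanskiy Y, Wu Y (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sankararaman KA, Slivkins A (2021). Bandits with knapsacks beyond the worst case. arXiv:2002.00253.

Sun S, Udwani R, Shen ZJM (2024). A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.

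Talluri K, van Ryzin G (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50(1).

Valiant G, Valiant P (2016). Instance optimal learning of discrete distributions. *STOC*.

Wu Y, Yang P (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Information Theory* 62(6).

## Appendix A. Concentration inequalities

**Lemma 6.** *Let $W_i=b_i\wedge\mathrm{Poi}(\mu_i)$ be independent, let $f_i$ be 1-Lipschitz, and put $V=\sum_i\mathbb EW_i$. With probability at least $1-T^{-10}$,*
$$\Big|\sum_i\big(f_i(W_i)-\mathbb Ef_i(W_i)\big)\Big|\le C\big(\sqrt{V\log T}+\log T\big).$$

*Proof.* Drop the index and let $\nu=b\wedge\mu$, so that $\nu\le2\mathbb EW$ by (2). The variable $|W-\nu|$ is stochastically dominated by $|\mathrm{Poi}(\nu)-\nu|$. For an independent copy $\tilde W$ and $|\gamma|\le1/2$, symmetrization and convexity give
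$$\mathbb Ee^{\gamma(f(W)-\mathbb Ef(W))}\le\mathbb E\cosh(\gamma(W-\tilde W))\le\mathbb E\cosh(2\gamma(W-\nu))\le e^{4\nu\gamma^2}.$$
Multiply over $i$ and apply Chernoff's bound. $\square$

Start fresh clocks in a given state, and write $W_i(t)=b_i\wedge Y_i(t)$. For a set $I$ of products, define
$$M_I(s)=\sum_{i\in I}m_{b_i}(v_is),\qquad Z_I(t,s)=\sum_{i\in I}\big[W_i(t)+m_{b_i-W_i(t)}(v_is)\big].$$

**Lemma 7.** *There is an event $\mathcal G$ of probability at least $1-T^{-2}$ on which*
$$|Y_0(t)-t|\le C\big(\sqrt{t\log T}+\log T\big)\quad\text{for all }t\le2T,\tag{10}$$
$$|Z_I(t,s)\wedge20T-M_I(t+s)\wedge20T|\le C\zeta\quad\text{for all }t,s\ge0,\tag{11}$$
*whenever $I$ is a single class or the union of the first $k$ classes.*

*Proof.* Poisson tail bounds at integer times and monotonicity give (10).

By independent increments, $\mathbb EZ_I(t,s)=M_I(t+s)$. Each summand of $Z_I$ is a nondecreasing 1-Lipschitz function of $W_i(t)$. Hence Lemma 6 gives (11) at any fixed $(t,s)$.

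Take a union bound over the sets $I$ and over the grid of $t,s\in[0,\infty]$ at which $M_I$ equals an integer at most $20T$. Both $Z_I(t,s)$ and $M_I(t+s)$ are nondecreasing in each argument. By concavity, $M_I(t+s)\wedge20T$ varies by at most 2 on a grid cell. This extends (11) to all $t,s$. $\square$

## Appendix B. Proofs of structural lemmas

**Proof of Lemma 1.** Part 1 follows from (3), the concavity and monotonicity of $M_k$, and $\sum_kd_k\le1$.

For part 2, note that $A_z(s)\le c-s$ when $s\le s_z$, and $A_z(s)\ge c-s$ when $s\ge s_z$. This gives the two identities. Thus $\Phi_z$ attains its maximum at some $s^\circ\ge s_z$, where it equals $\Phi$. Since $s_z\in[s,s^\circ]$ and $F(z)=\Phi(s_z)$, concavity gives the inequality.

For part 3, the functions $s$ and $R_z(s)$ are nondecreasing, and their increments are at most those of $s+A_z(s)$. $\square$

**Proof of Lemma 2.** Work on $\mathcal G$, and let $s\le2T$ be the time at which the season ends. Any policy sells at most $\min\{Z_{[k]}(s,0),c-Y_0(s)\}$ units of the first $k$ classes. Summing with weights $d_k$ bounds its revenue by $\Phi(s)+O(\zeta)$.

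Under cutoff $z$, (11) shows that the first $k$ classes sell $A_{z\wedge kT}(s)+O(\zeta)$ units. Hence $s+A_z(s)=c+O(\zeta)$, and the revenue is $R_z(s)+O(\zeta)$. By Lemma 1(3), this is $F(z)+O(\zeta)$.

Finally, let $s^*\le c$ maximize $\Phi$, and take the largest $z$ with $A_z(s^*)\le c-s^*$. Then $s^*\le s_z$ and $F(z)\ge\Phi_z(s^*)\ge U-1$. $\square$

**Proof of Lemma 4.** Work on $\mathcal G$. Since $a\ge\xi\delta/T\ge\log^6T$, (10) gives $\tau=(1+o(1))a\le2uh\le4us_z$.

Imagine for now that customers never run out and that the classes before $k_0$ have no limit. These classes have $M_k(s_z)<T$, because $A_z(s_z)<T$. By (11),
$$y_{[k]}=A_{z\wedge kT}(\tau)+O(\xi).$$
Including probes, the phase therefore uses
$$\tau+A_z(\tau)+O(\xi)\le c-(s_z-\tau)+O(\xi)<c$$
customers. So it does end in time, and
$$c'=c-\tau-y_{[K]}+O(\xi),\qquad P=\sum_kd_ky_{[k]}+O(\xi).$$

Put $\bar M_k(s)=M_k(\tau_k+s)$. Apply (11) to the classes before $k_0$ together, and to class $k_0$. Later classes have $\tau_k=0$, and probes remove at most $\xi$ further units. After truncation at $2T$, it follows that $y_{[k]}+M'_{[k]}(s)$ and $\bar M_{[k]}(s)$ differ by $O(\xi)$. Therefore
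$$P+\Phi'(s)=\sum_kd_k\min\big\{\bar M_{[k]}(s),\;c-\tau-s-(y_{[K]}-y_{[k]})\big\}+O(\xi).\tag{12}$$

*Part 1.* The sum in (12) is at most $\Phi(\tau+s)\le U$.

*Part 2.* Evaluate (12) at $\tilde s=(1-\alpha)s$, and note that $\tau+\tilde s\le s_z$. The term $y_{[K]}-y_{[k]}$ vanishes for $k\ge k_0$. For $k<k_0$, it can be dropped at a cost of $O(\xi)$, because
$$\bar M_{[k]}(\tilde s)+y_{[K]}-y_{[k]}\le A_z(\tau+\tilde s)+O(\xi)\le c-\tau-\tilde s+O(\xi).$$
Next,
$$\bar M_k(\tilde s)\ge\alpha\big(\beta_k(z)\wedge M_k(s_z)\big)+(1-\alpha)M_k(s)-O(\xi)\mathbb 1\{k=k_0\}.$$
For a class that stays open or never opens, this is concavity. If the marginal class reaches its limit, use $\bar M_k(\tilde s)\ge\alpha M_k(\tau_k)+(1-\alpha)M_k(s)$ and $M_k(\tau_k)\ge\beta_k(z)-O(\zeta)$.

Also $c-\tau-\tilde s=\alpha(c-s_z)+(1-\alpha)(c-s)$. Part 2 now follows from the concavity of the minimum.

*Part 3.* At $s=s_z-\tau$, (11) gives
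$$y_{[k]}+A'_{z'\wedge kT}(s)=A_{z\wedge kT}(s_z)+O(\xi).$$
Here the marginal class contributes $\beta_{k_0}(z)\wedge(y_{k_0}+M'_{k_0}(s))$ to the left side. If it reached its limit, it contributes $\beta_{k_0}(z)+O(\zeta)$ to both sides.

Consequently $s+A'_{z'}(s)=c'+O(\xi)$ and $P+R'_{z'}(s)=F(z)+O(\xi)$. Lemma 1(3) gives the revenue bound, as well as $s'_{z'}\ge s_z-\tau-O(\xi)\ge h/4$. $\square$

**Proof of Lemma 5.** Define $\hat\Phi_j(t)=\sum_kd_k\min\{\hat A_{j\wedge kT}(t),c-t\}$. We first show that
$$\hat\Phi(t)\ge\Phi(\kappa t)-w,\qquad\hat\Phi_j(t)\le\max\Phi_j+2w.\tag{13}$$
The first inequality follows from (6) and $|\kappa t-t|\le w$.

For the second, put $s=\kappa t$ and $O_k=A_{j\wedge kT}-A_{j\wedge z'\wedge kT}$. By (6), $\hat\Phi_j(t)\le\Sigma+w$, where
$$\Sigma=\sum_kd_k\min\{A_{j\wedge kT}(s)+\eta O_k(s),\,c-s\}.$$
If $j\le z'$ or $s\ge s_{z'}$, then $\Sigma=\Phi_j(s)$. Otherwise, let $\bar s=(s+\eta s_{z'})/(1+\eta)$. Concavity and $O_k(s_{z'})\ge O_k(s)$ give
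$$(1+\eta)A_{j\wedge kT}(\bar s)\ge A_{j\wedge kT}(s)+\eta O_k(s)+\eta A_{z'\wedge kT}(s_{z'}).$$
Hence $(1+\eta)\Phi_j(\bar s)\ge\Sigma+\eta F(z')$, and so
$$\Sigma\le\max\Phi_j+\eta(U-F(z'))\le\max\Phi_j+w.$$
This proves (13).

*The new scale.* The integer $t^*=\lceil\max\{s^*/\kappa,\eta h,\delta\}\rceil$ is a candidate in Step 2, because $c\ge s_{z'}\ge h/4$.

The point $s^{**}=\max\{s^*,\kappa\eta h\}$ is a convex combination of $s^*$ and $s_{z'}$, with weight at most $8\eta$ on $s_{z'}$. Thus $\Phi(s^{**})\ge U-9w$. Since $0\le\kappa t^*-s^{**}\le2\delta+2\le3w$, Lemma 1(1) and (13) give $\hat\Phi(t^*)\ge U-13w$.

By (13), $\max\hat\Phi\le U+2w$. It follows that $h^+\ge t^*$ and $\hat\Phi(h^+)\ge U-28w$. In particular, $s^*\le\kappa h^+\le2h^+$.

*The new cutoff.* If some cutoff passes the test in Step 4, then (6) gives $A_{z^+}(\kappa h^+)\le c-\kappa h^+$, so $\kappa h^+\le s_{z^+}$. If none does, then $z^+=0$ and $s_{z^+}=c$. In both cases, $s^*\le s_{z^+}$ and $h^+\le2s_{z^+}$.

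Let $j=\min\{z^++1,KT\}$. The maximality of $z^+$ gives $\hat\Phi_j(h^+)\ge\hat\Phi(h^+)-w$. By (13),
$$\max\Phi_{z^+}\ge\max\Phi_j-1\ge U-32w.$$
Lemma 1(2), applied at $s^*$, completes the proof. $\square$

## Appendix C. Proof of Lemma 3

**Step 1: regularity.** The function $G(y)=m_b(y^2)$ is even and entire. We have $G'(y)=2yH(y)$, where $H(y)=\mathbb P(\mathrm{Poi}(y^2)<b)$ for real $y$, and
$$-H'(y)=g(y):=\frac{2y^{2b-1}e^{-y^2}}{(b-1)!}.$$
On $(0,\infty)$, $(\log g)''\le-2$. The mode is $y_0=\sqrt{b-1/2}$, and $g(y_0)\le C$ by Stirling's formula. Thus $g(y)\le Ce^{-(y-y_0)^2}$ there.

In the strip $|\operatorname{Im}y|\le1$, we have $|g(y)|\le e^2g(|y|)$. Integrating horizontally from infinity gives $|H(y)|\le Ce^{-(|y|-y_0)^+}$. Hence $|G'(y)|\le C(|y|\wedge\sqrt b)$ in the strip. For real $y$, Cauchy's estimates yield
$$|G^{(k)}(y)|\le C\min\{1+|y|,\sqrt b\},\qquad2\le k\le5.\tag{14}$$

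For an even Schwartz function $\mathcal J$, write $\mathcal J_\sigma(x)=\mathcal J(x/\sigma)/\sigma$ and $\|\mathcal J\|=\int(1+|x|)(|\mathcal J|+|\mathcal J'|)$. The first two derivatives of $\mathcal J_\sigma*G$ are bounded by $C\|\mathcal J\|(|y|+\sigma)$ and $C\|\mathcal J\|(|y|+\sigma)/\sigma$, respectively. The first derivative vanishes at 0. Therefore
$$|(\mathcal J_\sigma*G)'(y)|\le C\|\mathcal J\|\,|y|.\tag{15}$$

**Step 2: smoothing.** Fix a real even kernel $\mathcal K$ whose Fourier transform is smooth, equals 1 near 0, and is supported in $[-1,1]$. Its integral is 1 and its higher moments vanish. Put
$$\sigma=\sqrt{\rho/D},\qquad\mathcal R=\mathcal K_\sigma*G-G,\qquad\tilde G=G+\mathcal R-\mathcal R(0).$$
We claim that
$$|\tilde G(y)-G(y)|\le C\min\{\sigma,\sigma^3\}\min\{y^2,|y|,\sqrt b\}.\tag{16}$$

If $\sigma\le1$, Taylor's formula and (14) give $|\mathcal R(y)|+|\mathcal R''(y)|\le C\sigma^3\min\{1+|y|,\sqrt b\}$. This proves (16), using $\mathcal R'(0)=0$ when $|y|\le1$.

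If $\sigma>1$, then $|\mathcal R(y)|\le C\sigma\min\{|y|+\sigma,\sqrt b\}$. This proves (16) for $|y|\ge\sigma\wedge\sqrt b$. For smaller $|y|$, (15) gives $|\tilde G(y)|+|G(y)|\le Cy^2$, which suffices.

By (2), the right side of (16) at $y=\sqrt{\rho\mu}$ is at most the claimed bias.

**Step 3: unbiased estimation of $\tilde G$.** Split $X=Y(1)$ by fair coin flips into independent $X_1,X_2\sim\mathrm{Poi}(\mu/2)$. By the Poisson mixture representation of the noncentral chi-squared law, $\chi^2_{1+2X_1}$ is distributed as $(\sqrt\mu+\mathsf Z)^2$, where $\mathsf Z$ is standard normal.

Define $\mathcal J$ by $\hat{\mathcal J}(\omega)=\hat{\mathcal K}(\omega)e^{D\omega^2/2}$, so that $\|\mathcal J\|\le Ce^D$. Set
$$\psi=\mathcal J_\sigma*G-\mathcal R(0),\qquad f_0(k)=\mathbb E\,\psi\Big(\sqrt{\rho\chi^2_{1+2k}}\Big).$$
Convolving $\mathcal J_\sigma$ with a centered Gaussian of variance $\rho$ gives $\mathcal K_\sigma$. Hence $\mathbb Ef_0(X_1)=\tilde G(\sqrt{\rho\mu})$. Taking $\mu=0$ shows that $f_0(0)=0$.

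Moreover, $|f_0|\le Ce^Db$. By (15), $\psi(\sqrt{\cdot})$ is $Ce^D$-Lipschitz. Since $\chi^2_{3+2k}$ can be realized as $\chi^2_{1+2k}+\chi^2_2$, the function $f_0$ is $Ce^D\rho$-Lipschitz.

**Step 4: censoring.** Let $\bar b=\max\{b,b_0\}$. Let $\Lambda$ equal 1 on $[0,\bar b/8]$, equal 0 on $[\bar b/4,\infty)$, and be linear in between. Define
$$f_1(k)=\mathbb E\big[\Lambda(X_2)f_0(X_1)+(1-\Lambda(X_2))b\mid X=k\big].$$
This function vanishes at 0, is bounded by $Ce^Db$, and is $Ce^D\rho$-Lipschitz.

By independence, the switch adds at most $\mathbb P(X_2>\bar b/8)(b-m)$ to the bias. If $\mu\le\bar b/16$, the probability is at most
$$4^{-\bar b/8}\,\mathbb E[X_24^{X_2}]\le2\mu e^{-0.07\bar b}.$$
Otherwise $\rho\mu\ge2\bar b$, and $b-m\le be^{-\bar b/4}$. In both cases, the added bias is at most $Ce^{-D}(1\wedge\mu)$.

For $k\ge\bar b$, Hoeffding's inequality gives $|f_1(k)-b|\le Ce^Dbe^{-\bar b/8}\le Ce^{-D}$. Let $f$ equal $f_1$ below $\bar b$ and equal $b$ from $\bar b$ on. This preserves the Lipschitz bound and adds at most $Ce^{-D}(1\wedge\mu)$ to the bias.

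Both additions are within the claimed bound, since $e^{-D}\le C\phi(D/\rho)$ and $1\wedge\mu\le2\min\{m,\sqrt m\}$. This proves part 1.

**Step 5: small inventories.** Let $b<b_0$. Write $\Psi_k$ for the Taylor coefficients at 1 of $\Psi(x)=1-e^{-\mu x}$. Then
$$\mathbb Ef(X)=b\Psi_0+\sum_{k=1}^{b_0-1}(-1)^{k+1}(f(k)-b)\Psi_k.\tag{17}$$
Let $\Pi$ be the polynomial interpolating $\Psi$ at the nodes $\theta_j=1-j/(8J)$, for $0\le j\le J:=3b_0$.

On $|x-1|\le1$, we have $|\Psi|\le2(1\wedge\mu)$. Hermite's remainder formula therefore gives $|\Psi-\Pi|\le C(2/7)^J(1\wedge\mu)$ on the circle $|x-1|=1/8$. By Cauchy's estimates, the Taylor coefficients of $\Pi$ satisfy
$$|\Psi_k-\Pi_k|\le C5^{-b_0}(1\wedge\mu)\qquad\text{for }k<b_0.$$
Replacing $\Psi_k$ by $\Pi_k$ thus changes (17) by at most $Ce^{-D}(1\wedge\mu)$.

The resulting expression has the form $\sum_j\alpha_j\Psi(\theta_j)$, with coefficients that do not depend on $\mu$. On the same circle, the $j$-th Lagrange polynomial is at most $(2e)^J\binom Jj$ in modulus. Hence $\sum_j|\alpha_j|\le e^{C_0D}$. Since $\Psi(\theta_j)=\mathbb P(Y(\theta_j)\ge1)$, this proves part 2. $\square$

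## Appendix D. Proof of Proposition 2

If $w\ge T$, take $\hat A_j=c'$ and $\kappa=1$. So assume $w<T$, and write $\phi_u=\phi(u\log n)$.

Condition on a path of $Y_0$ that satisfies (10). The epoch boundaries are then fixed, and the product clocks remain independent. We use $O(T^2)$ concentration bounds, each failing with probability at most $T^{-10}$, together with $\mathcal G$.

Every ratio $\rho$ below lies in $[\eta/(2u),5/u]$. Hence $\rho\ge32$ and $\phi(D/\rho)\le C\phi_u$.

### D.1. Narrow catalog

Take $\kappa=\tau/a$. By (10), $\kappa=1+o(1)$ and $4h|\kappa-1|\le C\sqrt{h\log T/u}\le w$.

**Products still open at the end of the phase.** These form an initial segment of $\{1,\dots,k_0\}$, and their sales $W_i(\tau)$ are observed. Let $f_i$ be given by Lemma 3(1) with $b=b_i$ and $\rho=1+t/a$. If $b_i<b_0$, put $f_i=0$ instead. We estimate $M'_i(\kappa t)$ by
$$f_i(W_i(\tau))-W_i(\tau).$$

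For an initial segment $I$ of open products, the total error is $\sum_{i\in I}f_i(W_i(\tau))-Z_I(\tau,\kappa t)$. Since $\rho\tau=\tau+\kappa t\le10s_z$, concavity gives $M_{[k_0]}(\rho\tau)\le11T$. The error has three parts:

- The bias is at most $C\phi_u\sqrt{NT}+Nb_0$, by Lemma 3 and Cauchy–Schwarz.
- The fluctuation is at most $Ce^D\rho\zeta=O(\xi/u)$, by Lemma 6.
- The difference $Z_I(\tau,\kappa t)-M_I(\rho\tau)$ is $O(\zeta)$, by (11).

As $Nb_0\le\xi$, the total is at most $w/4$ when $C_1$ is large.

The contribution of open products to $A'_j(\kappa t)$ is either a sum over an initial segment, or has the form $\min\{M'_{[i-1]}+\beta_i(j),M'_{[i]}\}$. Substituting our estimates therefore recovers it within $w/4$.

**Closed products.** If the $Q$-th sale of product $i$ occurs in epoch $a_i$, estimate $M'_i(\kappa t)$ by $m_{b'_i}(Qt/a_i)$. Otherwise, estimate it by 0.

For $v_i>0$, Poisson tail bounds place the $Q$-th ring of $Y_i$ at time $(1+o(1))Q/v_i$. By Assumption 1, this time is at least $Q/2$, so (10) gives $a_i=(1+o(1))Q/v_i$. By concavity, the first estimate is correct up to a factor $1+o(1)$.

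If there is no $Q$-th sale, then $b_i<Q$ or $v_i\tau\le2Q$. In either case, $M'_i(\kappa t)\le8Q/u$. These products contribute at most $8NQ/u\le w/8$ in total.

Define $\hat A_j(t)$ as the sum of three terms: the estimate for open products, $(1+\eta/2)$ times the sum of the closed-product estimates truncated at $\beta_i(j)$, and $w/2$. Closed products have $\beta_i(z')=0$, so their true contribution is at most $A'_j-A'_{j\wedge z'}$. This proves (6).

### D.2. Wide catalog

Take $\kappa=1$. Here $\xi,h\ge T^{0.994}$ and $u\ge T^{-0.006}$. By (10), any epoch count between $T^{0.9}$ and $a$ measures clock time with relative error $O(T^{-0.4})$.

Say that $\hat x\ge0$ estimates $x\ge0$ with *error $(\gamma,\epsilon)$* if $|\hat x-x|\le\gamma x+\epsilon$. This relation is preserved when both numbers are truncated at the same level. Under summation, the terms $\epsilon$ add.

Fix a class $k$ and an integer $s\in[\eta h,5h]$. We first estimate $M_k(s)\wedge T$.

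**Deep products.** Let $x$ be their contribution to $M_k(s)$. Evaluate
$$q^{-1}\sum_i\big(\lceil qb_i\rceil\wedge Y_i\big)$$
at the end of epoch $\lceil qs\rceil\le a$. By (2), its mean is $(1+O(T^{-0.03}))x$. By Lemma 6, it estimates $x$ with error $(O(T^{-0.03}),T^{0.1})$. Its truncation at $T$ is observable even if the probe was aborted.

**Shallow products.** Let $x$ be their contribution to $M_k(s)$. Apply Lemma 3 to each sampled in-stock product, with time unit $\tau$ and $\rho=s/a$. Sum the estimates and divide by $q$.

In Lemma 3(2), we replace time $\theta_j\tau$ by the end of epoch $\lceil\theta_ja\rceil$. This replacement and the difference between $\rho\tau$ and $s$ change the mean by $O(T^{-0.39})x$. To sum the remaining bias over products, use
$$\min\{m,\sqrt m\}\le\sqrt{n/T}\,m+\sqrt{nT}/N.$$

Each product's estimate is at most $T^{0.12}$ in absolute value and vanishes unless $Y_i(\tau)\ge1$. Since $\tau\le s$, these probabilities sum to at most $x$. The independent summands are therefore bounded by $T^{0.15}$ and have total variance at most $T^{0.27}x$. Bernstein's inequality bounds the fluctuation by $T^{-0.03}x+T^{0.31}$.

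Clip the result to $[0,T]$. If this probe was aborted, report $T$. By Bernstein's inequality, an abort has probability at most $T^{-10}$ unless $x\ge T$.

**Combining the estimates.** Add the two estimates and truncate at $T$. The result $\hat M_k(s)$ estimates $M_k(s)\wedge T$ with error $(\gamma,\epsilon_k)$, where
$$\gamma T+\sum_k\epsilon_k=O(\phi_u\sqrt{nT}+\xi).\tag{18}$$
Since $w<T$, we have $\gamma\le1$ when $C_1$ is large.

The seller observes $a_k=Y_0(\tau_k)$. By (10), (11) and concavity,
$$M_k(a_k+t)\wedge T=(y_k+M'_k(t))\wedge T+O(qT).$$
Thus $(\hat M_k(a_k+t)-y_k)^+$ estimates $M'_k(t)\wedge(T-y_k)$ with error $(\gamma,\epsilon_k+\gamma y_k+O(qT))$.

We have $T-y_k\ge c'$, $\sum_ky_k\le T$ and $KqT\le\xi$. By (18), the quantity
$$c'\wedge\sum_k\Big(\beta_k(j)\wedge\big(\hat M_k(a_k+t)-y_k\big)^+\Big)$$
is therefore within $w/2$ of $A'_j(t)\wedge c'$ when $C_1$ is large. Adding $w/2$ defines $\hat A_j(t)$ and proves (6). Assumption 1 was not used in this case. $\square$

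## Appendix E. Proofs of the lower bounds

Let $n_1=\lfloor n/C_2\rfloor$ and $b=\lfloor T/(100n_1)\rfloor$, where $C_2$ is a large universal constant. Then $b$ is as large as we need, $n_1b\le T/100$, and $n_1\sqrt b=\Theta(\sqrt{nT})$.

### E.1. Proof of Theorem 2

**Two priors.** Let $\nu$ be the probability density proportional to $(\sin(y/16)/y)^8$. It is even and entire, and
$$|\nu(y+ix)|\le Ce^{|x|/2}(1+|y|)^{-8}.$$
Its characteristic function $\hat\nu$ is nonnegative and supported in $[-1/2,1/2]$. Hence $\nu_\pm(y)=\nu(y)(1\pm\cos y)$ are probability densities. Put
$$\lambda(y)=(\sqrt b+y)^2,\qquad\mu_\pm=\int m_b(\lambda(y))\,\nu_\pm(y)\,dy.$$

By (2), $0\le(b-m_b(\lambda(y)))/\sqrt b\le1+2|y|$. By the central limit theorem, this ratio tends to $\mathbb E(\mathsf Z-2y)^+$ as $b\to\infty$. Dominated convergence and the identity $|x|=\frac2\pi\int_0^\infty\omega^{-2}(1-\cos\omega x)\,d\omega$ give
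$$\frac{\mu_+-\mu_-}{\sqrt b}\longrightarrow-\int\mathbb E|\mathsf Z-2y|\,\nu(y)\cos y\,dy=\frac1\pi\int_0^\infty\frac{e^{-\omega^2/2}}{\omega^2}\hat\nu(2\omega-1)\,d\omega>0.$$
Thus $\Delta:=n_1(\mu_+-\mu_-)=\Theta(\sqrt{nT})$.

**The instance.** Let $\bar s=\lfloor T/2-n_1(\mu_++\mu_-)/4\rfloor$, which lies in $[0.49T,T/2]$. The stocked products are:

- $n_1$ products with price 1, stock $b$ and utilities $v_i=\lambda(y_i)/\bar s$, where the $y_i$ are drawn independently, all from $\nu_+$ or all from $\nu_-$;
- one product with price 1, stock $\bar s$ and utility 1;
- one cheap product with price $1/4$, stock $T$ and utility $v_\circ=\Delta/(8\bar s)\le1/300$.

Let $M(s)=\sum_{i\le n_1}m_b(v_is)$ and $H(s)=(s\wedge\bar s)+M(s)$. Call a draw from $\nu_\pm$ *typical* if
$$\sum_{i\le n_1}v_i\le1/20\qquad\text{and}\qquad|M(\bar s)-n_1\mu_\pm|\le\Delta/8.$$
The first sum has mean at most $1/40$ and variance $O(1/T)$, while $M(\bar s)$ has variance $O(T)$. So a draw is typical with probability $1-o(1)$. Typical draws satisfy Assumption 1, and
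$$\bar s+H(\bar s)\ge T\ \text{ under }\nu_+,\qquad\bar s+H(\bar s)+v_\circ\bar s<T\ \text{ under }\nu_-.\tag{19}$$

**The priors are indistinguishable early on.** Let $u=1/(64\log n)$ and $\tau=u\bar s$. The total variation distance between the two mixture laws of $Y_i(\tau)$ is at most
$$\sum_{k\ge0}\left|\int e^{-u\lambda(y)}\frac{(u\lambda(y))^k}{k!}\,\nu(y)e^{\mathrm iy}\,dy\right|.$$
Shift each contour to $\operatorname{Im}y=x:=1/(8u)$. On that line,
$$\sum_k\left|e^{-u\lambda}\frac{(u\lambda)^k}{k!}\right|=e^{u(|\lambda|-\operatorname{Re}\lambda)}=e^{2ux^2}.$$
The distance is therefore at most $Ce^{2ux^2-x/2}=Cn^{-2}$.

Given the counts, the ring times are uniform under both priors. So the joint laws of all clocks on $[0,\tau]$ are within $C/n$ in total variation.

Fix a policy, and let $X$ be its sales of the cheap product by time $\tau$. This is a function of those clocks and the policy's random seed. Hence the event $\{X\ge v_\circ\tau/2\}$ has the same probability under both priors, up to $o(1)$. At least one of the following holds:

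- **(+)** Some typical draw from $\nu_+$ has $\mathbb P(X\ge v_\circ\tau/2)\ge1/3$.
- **(−)** Some typical draw from $\nu_-$ has $\mathbb P(X<v_\circ\tau/2)\ge1/3$.

**Either error is costly.** Fix such a draw and work on $\mathcal G$, with one class for each price. Let $s$ be the end of the season, and let $x_1$ and $x_2$ be the sales at prices 1 and $1/4$. The total clock rate is below 3, so $s\ge\tau$. By (10) and (11),
$$Y_0(s)\ge s-O(\zeta),\qquad x_1\le H(s)+O(\zeta),\qquad X\le x_2\le v_\circ s-(v_\circ\tau-X)^++O(\zeta).$$
Since $x_1+x_2+Y_0(s)=T$, the revenue equals, for any $\theta$,
$$\theta T+(1-\theta)x_1+(1/4-\theta)x_2-\theta Y_0(s).\tag{20}$$

In case (+), (19) gives $s^\circ\le\bar s$ with $s^\circ+H(s^\circ)=T$. Let $g\ge1$ be the left derivative of $H$ at $s^\circ$, and take $\theta=g/(1+g)\ge1/2$. The concave function $(1-\theta)H(s)-\theta s$ is maximized at $s^\circ$. Thus (20) is at most
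$$H(s^\circ)-X/4+O(\zeta).$$
On the other hand, Lemma 2 and (2) give $\mathrm{OPT}\ge H(s^\circ)-O(\zeta)$.

In case (−), (19) gives $s^\circ>\bar s$ with $s^\circ+H(s^\circ)+v_\circ s^\circ=T$. Let $g=H'(s^\circ)\le1/20$, and take
$$\theta=\frac{g+v_\circ/4}{1+g+v_\circ}\le\frac18.$$
The concave function $(1-\theta)H(s)+(1/4-\theta)v_\circ s-\theta s$ is maximized at $s^\circ$. Thus (20) is at most
$$H(s^\circ)+v_\circ s^\circ/4-(v_\circ\tau-X)^+/8+O(\zeta).$$
Here Lemma 2 and (2) give $\mathrm{OPT}\ge H(s^\circ)+v_\circ s^\circ/4-O(\zeta)$.

In both cases, the regret is at least
$$\frac{v_\circ\tau}{48}-O(\zeta)=\frac{u\Delta}{384}-O(\zeta)=\Omega\Big(\frac{\sqrt{nT}}{\log n}\Big).\qquad\square$$

### E.2. Proof of Proposition 1

Take $n_1$ products with price 1, stock $b$ and utility $b/\bar s$, where now $\bar s=T-n_1b$. Offering all of them sells each with probability $b/T$ per customer. The fluid value is therefore $n_1b$.

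Let $M(s)=n_1m_b(bs/\bar s)$. Then $U=M(s^\circ)$, where $s^\circ+M(s^\circ)=T$. Hence $g:=n_1b-U$ equals $s^\circ-\bar s$. Since $M$ is 1-Lipschitz, $n_1b-g\le M(\bar s)+g$. This gives
$$2g\ge n_1\big(b-m_b(b)\big)=\Omega(n_1\sqrt b)=\Omega(\sqrt{nT}).$$
By Lemma 2, $\mathrm{OPT}\le U+O(\zeta)$, which completes the proof. $\square$
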